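# When Do Smoothed Best Responses Predict the Best Response Dynamic?

Claude

*Autonomous unpublished manuscript*

We ask whether a fully mixed equilibrium of a symmetric game must be stable, or unstable, under the best response dynamic when all random utility smoothings of that dynamic say so. In generic games with at most four strategies, linear stability for every shock distribution and noise level implies that every best response path reaches the equilibrium in finite time. For each $n\ge5$ this fails on an open set of $n$-strategy games, in which the best response dynamic has an attracting cycle. Instability for every shock distribution at small noise implies best response instability in generic games with at most three strategies. With four strategies it fails on an open set of games, in which every best response path converges. *Journal of Economic Literature* Classification Numbers: C72, C73, D83.

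*Key Words:* games; learning; fictitious play; random utility; mixed strategies.

## 1. INTRODUCTION

The best response ($BR$) dynamic of Gilboa and Matsui (1991) is the continuous time form of fictitious play. It has no linearization at a mixed equilibrium. The usual remedy is to add noise, compute eigenvalues, and let the noise vanish. Hopkins (1999) showed that the resulting Jacobian is $QA/\gamma-I$, where $A$ is the payoff matrix, $\gamma$ the noise level and $Q$ a positive definite matrix. If $A$ is negative or positive definite, all small smoothings therefore give the same verdict. By Hofbauer (1995), the $BR$ dynamic agrees with them.

In indefinite games a single smoothing can mislead. In the hypercycle game with five or more strategies, for example, best responses converge although the logit and replicator dynamics are unstable. One might blame the choice of noise, and hope that the $BR$ dynamic agrees with its smoothings whenever they agree with each other.

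If every $Q$ is allowed, unanimous stability just means that $A$ is negative semidefinite. The smoothings with the clearest economic foundation, however, come from random shocks to payoffs (Harsanyi, 1973; Fudenberg and Kreps, 1993; Hofbauer and Sandholm, 2002). These can be unanimous on open sets of indefinite games. We find the number of strategies at which their verdict ceases to be reliable.

* *Stability.* In generic games with $n\le4$ strategies, linear stability under all shocks implies global $BR$ convergence in finite time (Proposition 1). For each $n\ge5$ there is an open set of counterexamples (Proposition 2).
* *Instability.* In generic games with $n\le3$, instability under all small shocks implies $BR$ instability (Proposition 3). For $n=4$ there is an open set of counterexamples (Proposition 4).

The closest earlier work on the $BR$ side is Hofbauer (1995), who treats definite, zero sum and monocyclic games. Gaunersdorfer and Hofbauer (1995) and Hofbauer, Sorin and Viossat (2009) relate $BR$ paths to time averages of the replicator dynamic. Hofbauer and Hopkins (2005) study stability under all deterministic perturbations in asymmetric games. Du (2026) studies which equilibria some myopic adjustment dynamic can stabilize.

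Our question resembles the Hofbauer–Sigmund conjecture that $D$-stable Lotka–Volterra systems are globally stable, recently proved for three species by Wang, Shao et al. (2026). We do not use that theorem. When one strategy is always a best reply, the $BR$ dynamic is a linear Skorokhod problem, whose stability in dimension three was classified by El Kharroubi, Ben Tahar and Yaacoubi (2002). This corresponds to one of the types of cycle that we must exclude. We borrow Cain's (1976) inequality for $D$-stable matrices, and the cycle in Proposition 2 is modelled on the two-predator, two-prey cycle of Kirlinger (1989).

## 2. THE BEST RESPONSE DYNAMIC

One population plays a symmetric game with $n\times n$ payoff matrix $A$. Its state $x$ lies in the simplex $S_n$, which has vertices $e_1,\dots,e_n$ and tangent space $E=\{z:\sum z_i=0\}$. Eigenvalues always refer to $E$. "Equilibrium" means symmetric Nash equilibrium, and we assume that there is a fully mixed one, $q$.

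Adding a constant to a column of $A$ changes nothing, so we take $a_{ii}=0$ unless stated otherwise. Adding a constant to a row, which we call a *bonus*, moves $q$ but preserves the form
$$B(u,v)=-u\cdot Av,\qquad u,v\in E.$$
For a nonempty set $T$ of strategies and $k\in T$, let $\Delta_T$ be the determinant of the matrix $B(e_i-e_k,e_j-e_k)$, $i,j\in T\setminus\{k\}$. It does not depend on $k$, and it equals 1 if $|T|=1$. Write $B_{ij}=\Delta_{\{i,j\}}=a_{ij}+a_{ji}$.

Put $\eta(b)=Ab-(b\cdot Ab)\mathbf 1$. Strategy $i$ *invades* $b$ if $\eta_i(b)>0$. We call $b$ a *restricted equilibrium* if $\eta(b)$ vanishes on its support.

A $BR$ path is an absolutely continuous solution of
$$\dot x=b-x,\qquad b\in BR(x).\tag{1}$$
Following Hofbauer (1995), change time to $s=e^t$, so that $d(sx)/ds=b$. Define the *regrets* $w_i=s[\max_j(Ax)_j-(Ax)_i]$. The derivative of $w_i$ vanishes almost everywhere on $\{w_i=0\}$. Hence, for almost all $s$, the point $b$ is a restricted equilibrium and
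$$\frac{dw}{ds}=-\eta(b),\qquad \min_i w_i=0,\qquad b\cdot w=0.\tag{2}$$
Conversely, a solution of (2) that starts from the regrets of a state gives a $BR$ path.

We call $b$ the *phase*, and often name it by its support. A strategy *enters* when its regret falls to zero. System (2) is invariant under translation of $s$ and under a common scaling of $w$ and $s$. If $B$ is nonsingular, $x-q$ is a linear function of $w/s$, and $w=0$ exactly when $x=q$.

## 3. RANDOM UTILITY DYNAMICS

Let $\varepsilon$ be a random vector with a continuous positive density on $\mathbb R^n$. Its components need not be independent. Let $C_i(y)$ be the probability that $y_i+\varepsilon_i$ is the largest component of $y+\varepsilon$, and assume that $C$ is continuously differentiable. The random utility dynamic with noise level $\gamma>0$ is
$$\dot x=C(Ax/\gamma)-x.\tag{3}$$
A *Laplacian* is a matrix $L=\sum_{i<j}\ell_{ij}(e_i-e_j)(e_i-e_j)^T$ with weights $\ell_{ij}\ge0$. The derivative of $C$ is a Laplacian with positive weights, and $C$ maps $E$ diffeomorphically onto the interior of $S_n$ (Hofbauer and Sandholm, 2002). The Jacobian of (3) is therefore $LA/\gamma-I$. For logit choice, $L=J(x)=\operatorname{diag}(x)-xx^T$ at a rest point $x$.

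DEFINITION. The game is *universally stable* if, for every shock distribution and every $\gamma>0$, all rest points of (3) are linearly stable. It is *universally unstable* if, for every shock distribution and all sufficiently small $\gamma$, the Jacobian at each rest point has an eigenvalue with positive real part.

LEMMA 1. *The game is universally stable if and only if, for every Laplacian $L$, no eigenvalue of $LA$ has positive real part.*

*Proof.* Sufficiency follows from the form of the Jacobian. Conversely, suppose that $LA$ has such an eigenvalue. By continuity we may take all weights of $L$ positive.

Choose smooth, compactly supported densities $\nu_i$ and $\nu_{ij}$ as follows. The density $\nu_i$ is supported where $\varepsilon_i$ is strictly largest. The density $\nu_{ij}$ is supported where $\varepsilon_i$ and $\varepsilon_j$ exceed the other components, and it is not identically zero on $\varepsilon_i=\varepsilon_j$. Then $\nu_i$ contributes nothing to $C'(0)$, while $\nu_{ij}$ contributes a positive multiple of $(e_i-e_j)(e_i-e_j)^T$.

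Mix a very small Gaussian component with small amounts of the $\nu_{ij}$, chosen so that $C'(0)=\delta L$ for some $\delta>0$. Distribute the remaining mass among the $\nu_i$ so that $C(0)=q$. Then $q$ is a rest point for every $\gamma$, and it is unstable for small $\gamma$. ■

A game is *generic* if it lies outside the closure of the following four sets:

1. games with some $\Delta_T=0$;
2. games in which an unused strategy has $\eta_i(b)=0$ at some restricted equilibrium $b$;
3. games with $\operatorname{tr}J(q)A=0$;
4. the boundary of the set of matrices that satisfy the condition in Lemma 1.

These sets are semialgebraic with empty interior, so the excluded games form a closed null set.

LEMMA 2. *In a generic, universally stable game the following hold, and they continue to hold after adding any bonuses.*

*(i) If the positive weights of $L$ form a connected graph, all eigenvalues of $LA$ have negative real part.*

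*(ii) $\Delta_T>0$ for all $T$.*

*(iii) There are no $z\in E\setminus\{0\}$ and $c\in\mathbb R$ with $z_i[(Az)_i-c]\ge0$ for all $i$.*

*(iv) Every subgame has exactly one equilibrium. Uniqueness persists if one strategy is allowed negative weight but is required to be a best reply.*

*Proof.* (i) The matrix $L$ is invertible on $E$, and adding $\epsilon L^{-1}$ to $A$ shifts the spectrum of $LA$ by $\epsilon$. By genericity, the condition of Lemma 1 survives for small $\epsilon>0$.

(ii) For $d\in\mathbb R^n_{++}$ let $p_i=1/d_i$, and let $L_d=\operatorname{diag}(p)-pp^T/\sum p_i$. This Laplacian satisfies $L_d\operatorname{diag}(d)z=z$ on $E$. On the tangent space of the face $T$, the form $B+\operatorname{diag}(d)$ has determinant
$$\sum_{\emptyset\ne T'\subset T}\Delta_{T'}\prod_{i\in T\setminus T'}d_i.\tag{4}$$
For the full strategy set, a zero of (4) would give $L_dA$ the eigenvalue 1. So this multi-affine polynomial is positive on $\mathbb R^n_{++}$. Its coefficients are then nonnegative, and by genericity they are positive.

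(iii) On the support $T$ of such a $z$ we would have $(Az)_i-c=d_iz_i$ with $d_i\ge0$. Then (4) would vanish, contradicting (ii).

(iv) For two equilibria $x,x'$ of a subgame, $(x_i-x_i')[\eta_i(x)-\eta_i(x')]\ge0$ for all $i$. By (iii), $x=x'$. The same computation covers the last assertion. ■

## 4. RESULTS

### Stability with at most four strategies

PROPOSITION 1. *Let a generic game with $n\le4$ strategies be universally stable. Then $q$ is Lyapunov stable under the $BR$ dynamic, and every $BR$ path reaches $q$ in finite time and stays there.*

The proof lists the possible cycles of (2) and shows that each one contracts. We first prove the four lemmas that exclude cycles which do not contract. In them $n=4$, the form $B$ satisfies Lemma 2, and the bonuses are arbitrary subject to $q$ being interior.

Choose a strategy $k$, the *centre*. For $j\ne k$ put
$$h_j(x)=(Ax)_j-(Ax)_k=(r-Rx)_j,\qquad R_{jm}=B(e_j-e_k,e_m-e_k),\qquad r=Rq.$$
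Here $R$ acts on the three coordinates other than $k$. All its principal minors are positive.

Suppose that three points $X,Y,Z$ in the affine hull of $S_4$ carry positive weights with sum one. For functions $f,g$ of these points, write $\bar f$ for the mean, $\operatorname{cov}(f,g)$ for the covariance, and
$$[f,g]=(f_X-f_Z)(g_Y-g_Z)-(f_Y-f_Z)(g_X-g_Z).$$
Functions modulo constants form a Euclidean plane under the covariance. Identify this plane with $\mathbb C$, by $f\mapsto\hat f$, so that for some $c>0$
$$\overline{\hat f}\,\hat g=\operatorname{cov}(f,g)-\mathrm ic[f,g].\tag{5}$$

LEMMA 3. *Unless $X=Y=Z$, it is impossible that $\operatorname{cov}(x_j,h_j)\ge0\ge[x_j,h_j]$ for all $j\ne k$.*

*Proof.* Let $M_j$ be the principal minor of $R$ complementary to $j$. Apply Lemma 2(i) to star graphs centred at $k$. The Routh–Hurwitz condition gives $(\sum d_jR_{jj})(\sum M_j/d_j)>\det R$ for all $d>0$. Minimizing over $d$ gives Cain's inequality
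$$\sum_j\sqrt{R_{jj}M_j}>\sqrt{\det R}.\tag{6}$$
If $t\ge0$ is added to $R_{jj}$, the determinant rises by $tM_j$. By Minkowski's inequality the square of the left side rises by at least as much. So (6) survives any increase of the diagonal.

We claim that $R+\Omega$ is nonsingular for every diagonal $\Omega$ with entries in the closed first quadrant. Absorb the real part into $R$, so that $\Omega=\mathrm i\operatorname{diag}(d)$ with $d\ge0$. If the determinant vanishes, its imaginary part gives $\prod d_j=\sum M_jd_j$. Thus either $d=0$, which is impossible, or $d>0$. The real part then gives $\det R=(\sum M_jd_j)(\sum R_{jj}/d_j)$, contradicting (6) by Cauchy–Schwarz. Smaller principal submatrices of $R+\Omega$ are also nonsingular, since their determinants are positive or have positive imaginary part.

Now $z=(\hat x_j)_{j\ne k}$ is nonzero and $\hat h=-Rz$. If the stated inequalities held, (5) would give $\hat h_j=\Omega_jz_j$ on the support of $z$, with $\Omega_j$ in the closed first quadrant. A principal submatrix of $R+\Omega$ would then be singular. ■

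LEMMA 4. *(a) Take centre 2 and suppose that $r>0$. Let $b^j$ be the point on the line through $e_2$ and $e_j$ at which $h_j=0$. If $h_1(b^3)\le0$, no positive weights on $b^1,b^3,b^4$ give $\bar h\le0$. In particular, $\sum_jR_{jj}q_j/r_j>1$.*

*(b) Take centre 3. Let $X\in[e_1,e_2]$, $Y\in[e_2,e_3]$ and $Z\in[e_3,e_4]$ satisfy $Y_3>0$ and*
$$0\le h_1(X)\le h_2(X),\qquad h_1(Y)\le0=h_2(Y),\qquad h_4(Z)=0.$$
*Then no positive weights on $X,Y,Z$ give $\bar h\le0$.*

*Proof.* Suppose that $\bar h\le0$. In both cases $x_jh_j\ge0$ at the three points, so $\operatorname{cov}(x_j,h_j)\ge0$. By Lemma 3 it suffices to show that $[x_j,h_j]\le0$.

(a) Put $(X,Y,Z)=(b^1,b^3,b^4)$. Lemma 2(iv) gives $h_3(X)>0$ and $h_4(Y)>0$. Hence $h_3(Z)<0$ and $h_4(X)<0$, and Lemma 2(iv) then gives $h_1(Z)>0$. All three brackets are negative. Finally, if $\Sigma=\sum R_{jj}q_j/r_j\le1$, weights proportional to the terms of this sum give $\bar h=(1-1/\Sigma)r\le0$.

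(b) We have $Y_2>X_2$, since otherwise $z=X-Y$ violates Lemma 2(iii) with $c=(Az)_3$. From $\bar h_2\le0$ we get $h_2(Z)\le0$. Neither $Y$ nor $Z$ is an equilibrium, so $h_4(Y)>0$ and $h_1(Z)>0$. Hence $h_4(X)<0$. The three brackets are
$$X_1[h_1(Y)-h_1(Z)],\qquad (Y_2-X_2)h_2(Z)-Y_2h_2(X),\qquad Z_4[h_4(X)-h_4(Y)],$$
and none is positive. ■

The next lemma treats the hardest cycles, by moving $q$ while $B$ stays fixed. Take centre 2 and put
$$\theta=\frac{r_1}{R_{11}},\quad \kappa=\min\Big\{1,\frac{r_3}{R_{33}}\Big\},\quad u=\theta e_1+(1-\theta)e_2,\quad v=\kappa e_3+(1-\kappa)e_2.$$
Call $q$ *critical* if $0<\theta<1$, $\kappa>0$, the point $v$ is the equilibrium of the subgame $\{1,2,3\}$, and
$$q=\mu_1e_1+\mu_uu+\mu_vv+\mu_4e_4$$
with nonnegative weights under which the mean of $\eta$ is nonpositive. Since $Aq$ has equal components, this mean is $-\Phi\mathbf 1$, where $\Phi$ is the mean of $x\cdot h(x)$.

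Suppose that $r_3\le R_{33}$, and put $H=R_{11}q_1/r_1+R_{33}q_3/r_3$. Solving for the weights gives $\mu_4=q_4$, $\mu_v=R_{33}q_3/r_3$ and
$$\begin{gathered}(1-\theta)\mu_1=\theta(H+q_4-1),\qquad(1-\theta)\mu_u=1-\mu_v-q_1-q_4,\\ \Phi=r_1(1-H-q_4)+q_4(r_4-R_{44}).\end{gathered}\tag{7}$$
If $q$ is critical, it follows that $r_4\ge R_{44}$. If in addition $\mu_1=0$ or $r_4\le r_1$, then $H+R_{44}q_4/r_4\le1$, contradicting Lemma 4(a). Thus
$$q\text{ critical and }r_3\le R_{33}\quad\Longrightarrow\quad a_{24}\le0,\quad\mu_1>0,\quad r_4>r_1.\tag{8}$$

LEMMA 5. *No $q$ is critical with $\kappa=1$, and no $q$ is critical with $\kappa<1$ and $a_{34}\le0$.*

*Proof.* Suppose first that $q$ is critical with $\kappa=1$. Use homogeneous coordinates, with $|q|=\sum q_j$. Fix $q_3,q_4$ and let $(q_1,q_2)\ge0$ vary. Put
$$U=R_{13}q_3+R_{14}q_4,\qquad U'=R_{11}(q_3+q_4)-U,\qquad W=U-R_{33}q_3-R_{44}q_4.$$
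Criticality with $\kappa=1$ amounts to four affine inequalities:
$$\begin{gathered}\alpha_1:=|q|a_{13}\le0,\qquad\alpha_2:=|q|a_{23}\le0,\qquad U'q_1-Uq_2\ge0,\\ |q|^2\Phi=Wq_2-(B_{13}q_3+B_{14}q_4)q_1-B_{34}q_3q_4\ge0.\end{gathered}$$
The third says that $\mu_1\ge0$. The last two force $q_1,q_2,U,U'>0$, and hence $0<\theta<1$. The gradients of $\alpha_1$ and $\alpha_2$ are $(B_{13},R_{33}-R_{13})$ and $(R_{33}-R_{31},R_{33})$. Choose a solution that minimizes $q_1+q_2$.

Suppose that $\mu_1>0$. A small decrease of $q_1$ preserves all four inequalities unless $\alpha_2=0$ and $R_{31}>R_{33}$. In that case (8) applies. We have $a_{14}>0$, since otherwise strategies 1 and 2 would earn at most zero against both $e_3$ and $e_4$, and the equilibrium of $\{3,4\}$ would be an equilibrium of the game. With $r$ evaluated at the normalized $q$, it follows that $R_{14}-R_{44}=r_1-r_4-a_{14}<0$.

Now move in the direction $(-1,(R_{33}-R_{31})/R_{33})$. Then $\alpha_2$ is constant, $\alpha_1$ has derivative $-\Delta_{\{1,2,3\}}/R_{33}<0$, and $|q|^2\Phi$ has derivative
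$$q_3\frac{\Delta_{\{1,2,3\}}}{R_{33}}+q_4\Big[B_{14}+\frac{(R_{33}-R_{31})(R_{14}-R_{44})}{R_{33}}\Big]>0.$$
This contradicts minimality.

So $\mu_1=0$, and the situation is symmetric in strategies 1 and 2. By (8) and its mirror image, $\alpha_1,\alpha_2<0$. Also $\Phi=0$, since otherwise $(q_1,q_2)$ could be scaled down. On $(X,Y,Z)=(u,e_3,e_4)$ each $\eta_j$ therefore has mean zero, and $\operatorname{cov}(x_j,\eta_j)=0$.

We have $\eta_1(e_3),\eta_2(e_3)<0$. Lemma 2(iv) gives $\eta_3(u)>0$ and $\eta_4(e_3)>0$. With the zero means, these signs make all four brackets $[x_j,\eta_j]$ negative. By (5), the vector $z=\hat x$ satisfies $\hat\eta_j=\mathrm id_jz_j$ with $d_j>0$. Hence $L_dAz=\mathrm iz$, contradicting Lemma 2(i). This proves the first assertion.

Now suppose that $q$ is critical with $\kappa<1$ and $a_{34}\le0$. Return to normalized coordinates. Multiply $(q_1,q_3,q_4)$ by $\lambda\ge1$, adjusting $q_2$, and increase $\lambda$ until $\kappa=1$, $\mu_u=0$ or $a_{34}=0$.

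Along this path $H$ and $\mu_v$ are constant, and $v$ remains the equilibrium of $\{1,2,3\}$. By (7) and (8), both $(1-\theta)\mu_1$ and $\Phi/\lambda$ stay nonnegative, the former strictly. The first two expressions in (7) add up to $(1-\theta)(1-\mu_v-q_4)$, and $1-\mu_v-q_4\ge q_1$. So $\theta$ stays below 1. Moreover $q_2$ stays positive: otherwise $\kappa=1$ and $\mu_u=0$, so that only vertices carry weight and $\Phi=-\sum_{j<m}B_{jm}q_jq_m<0$. Thus $q$ remains critical.

There are three possible endpoints.

* If $\kappa=1$, the first assertion is contradicted.
* If $\mu_u=0$ and $\kappa<1$, then $q$ is an average of $v,e_4,e_1$, and $a_{24},a_{34}\le0$. Renaming $(2,3,4,1)$ as $(1,2,3,4)$ makes $q$ critical with $\kappa=1$, again a contradiction.
* If $a_{34}=0$, let $X$ be the weighted average of $e_1$ and $u$, and let $Y=v$, $Z=e_4$. With centre 3 we have $\bar h=0$ and $h_2(X)\ge h_1(X)=\Phi/(\mu_1+\mu_u)\ge0$. This contradicts Lemma 4(b). ■

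LEMMA 6. *Take indices modulo 4. Suppose that each edge $\{k,k+1\}$ has a restricted equilibrium $b^k$ in its interior, with $g_k=\eta_{k+2}(b^k)>0$ and $c_k=-\eta_{k-1}(b^k)>0$. Then $\prod c_k<\prod g_k$.*

*Proof.* Suppose not. Replace $A$ by $A-\epsilon I$ and increase $\epsilon$ from zero. This preserves Lemma 2(iii), hence (iv), and the edges keep their interior equilibria. By uniqueness in $\{k,k+1,k+2\}$, we have $g_k>0$ whenever $c_{k+1}\ge0$. For large $\epsilon$ all $c_k$ are negative. Before the first of them vanishes, therefore, we reach a game with $\prod c_k=\prod g_k$. We work with this game.

Choose positive weights $\mu_k$ with sum one such that $\mu_{j+1}c_{j+1}=\mu_{j+2}g_{j+2}=:f_j$ for all $j$. Let $q=\sum\mu_kb^k$ and $t_j=\mu_{j-1}b^{j-1}_j/q_j\in(0,1)$. For $\lambda\in\mathbb R^4$, the vector $z=\sum\mu_k\lambda_kb^k$ satisfies
$$z_j=q_j\zeta_j,\qquad\zeta_j=t_j\lambda_{j-1}+(1-t_j)\lambda_j,\qquad(Az)_j=f_j(\lambda_{j+2}-\lambda_{j+1})+\text{const}.$$
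Put $\sigma=t_1+t_3-1$, $\sigma'=t_2+t_4-1$ and $\tau_j=t_j/(1-t_j)$.

First take $(\lambda_2,\lambda_3,\lambda_4)=(1,-\tau_3,\tau_3\tau_4)$, and choose $\lambda_1$ so that $z\in E$. Then $z=z_1(e_1-e_2)$ and $(Az)_1<(Az)_2$. Since $B_{12}>0$, we get $\zeta_1>0>\zeta_2$. That is, $-\tau_1\tau_3\tau_4<\lambda_1<-1/\tau_2$. Hence $\prod\tau_j>1$, so $\sigma>0$ or $\sigma'>0$.

Next let $\varphi_k$ be proportional to $1/f_k$, with $\sum\varphi_k=1$. For a given $j$, choose $\lambda$ with $\lambda_{k+2}-\lambda_{k+1}=\delta_{kj}-\varphi_k$, and shift it by a constant so that $z\in E$. Then $Az=f_je_j+\text{const}$, so Lemma 2(iii) gives $z_j<0$. Put
$$d_k=t_k\varphi_{k+2}+(1-t_{k+1})\varphi_{k+3},\qquad p_k=t_{k+2}-d_{k+2}-d_{k+3}.$$
The inequality $z_j<0$ says that $\sum_kq_k(\zeta_j-\zeta_k)<0$, which is
$$N_j:=d_jq_{j+1}+p_jq_{j+2}-d_{j-1}q_{j-1}<0.$$
Since $\sum d_k=1$, we have $p_1+p_3=\sigma$ and $p_2+p_4=\sigma'$. Hence $\sum q_jN_j=\sigma q_1q_3+\sigma'q_2q_4$, so one of $\sigma,\sigma'$ is negative.

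Rotating the indices, we may assume that $\sigma>0>\sigma'$ and $p_3>0$. Expansion gives
$$d_2N_1+p_3N_2+d_1N_3=d_2\sigma q_3+[t_4\varphi_1\sigma-(1-t_1)\varphi_4\sigma']q_4.$$
The left side is negative and the right side is positive, a contradiction. ■

*Proof of Proposition 1.* Below, $K$ denotes constants that depend only on the game.

*Step 1: pure phases.* If $\mu\in S_n$ and $A\mu\le0$, then $\sum_{i<j}B_{ij}\mu_i\mu_j\le0$. So $\mu$ is a vertex and an equilibrium. By compactness, $\max_i(A\mu)_i$ is bounded below by a positive constant on mixtures of nonequilibrium vertices. Since regrets stay nonnegative, a solution starting at $w$ can use only such phases for a time of at most $K|w|$. The same holds in every subgame.

*Step 2: small subgames.* Say that a subgame *settles* if every solution from $w\ne0$, within time $K|w|$, either reaches $0$ or enters the equilibrium phase of that subgame. We show by induction that subgames with at most three strategies settle, and that in a subgame which settles, every solution from $w=0$ has the equilibrium as its constant phase.

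Suppose that this is known for smaller subgames. At any $w\ne0$, the phase is then, for a positive time, the equilibrium of the subgame $\{i:w_i=0\}$. Solutions are therefore unique while $w\ne0$, and an equilibrium phase on the boundary lasts forever. With at most three strategies, Step 1 bounds the time spent in nonequilibrium pure phases. A nonequilibrium edge phase takes $w$ to $0$ within time $K|w|$. So the subgame settles.

Now take a subgame that settles, and an excursion that leaves $w=0$ at time $s_0$. Apply the settling property at $s_0+\epsilon$, where $|w|=O(\epsilon)$, and let $\epsilon\to0$. The phase must be the equilibrium at all times after $s_0$. If the equilibrium is interior this is impossible, so there is no excursion. If it is on the boundary, the solution cannot wait at $w=0$, so the excursion starts at once.

It thus suffices to prove that the full game settles. Lyapunov stability follows because $w$ has bounded speed. This disposes of $n\le3$.

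*Step 3: reduction to cycles.* Let $n=4$. A *corner* is a vector $w$ with exactly three zeros, and we name it by these zeros. Every boundary phase is invaded. So a phase with three strategies takes $w$ to $0$, and an edge phase ends at a corner or at $0$. With Step 1, every solution reaches a further corner, or $0$, within time $K|w|$.

There are only four rays of corners. A solution that does not reach $0$ after a few corners must therefore enter a *cycle*, which leads from a corner to $\rho$ times that corner. A cycle visits each ray at most once and uses only pure and edge phases. If every cycle has $\rho<1$, the game settles.

Suppose that some cycle has $\rho\ge1$. The mean of $\eta$ over one period is then a nonpositive multiple of the initial $w$. By Step 1, the cycle contains an edge phase.

*Step 4: cycles of edges.* Suppose that all phases are edges. At each corner one strategy is dropped. Its regret grows during the next phase, so the other absent strategy enters next. The next corner is the complement of the strategy just dropped. Hence the dropped strategies are distinct within a period, and there are three or four of them.

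If there are three, the fourth strategy is present throughout, contradicting Lemma 4(a). If there are four, the cycle is $12,23,34,41$ after renaming. Then $\rho=\prod c_k/g_k$, contradicting Lemma 6.

*Step 5: the remaining cycles.* Otherwise some edge phase, say $12$, is followed by a pure phase. Strategies 1 and 2 invade each other, so this phase is 3, say. Then 3 dominates both 1 and 2 in their pairwise subgames, and the next entrant is 4.

Suppose first that 3 and 4 invade each other. Phase $34$ follows, until, say, 1 enters. The only possible vertex or edge equilibrium of $\{1,3,4\}$ is now $14$. Then 2 enters, and the next phase is $12$ or $24$. Phase $24$ would lead to $34$ and back to $14$, never returning to the corner $123$. So the cycle is $3,34,14,12$.

Suppose instead that 4 dominates 3, so that phase 4 follows. No phase $14$ or $24$ can end with the entry of 3. The new equilibrium would have to contain 3, but no vertex or edge containing 3 is an equilibrium of $\{1,3,4\}$ or $\{2,3,4\}$. Consequently the corner $124$ can only be followed by $12$. There are three cases.

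* Strategies 1 and 2 enter together. The cycle is $3,4,12$.
* Strategy 1, say, enters first, and 4 invades 1. The cycle is $3,4,14,12$.
* Strategy 1 enters first and dominates 4, so that phase 1 follows. If 3 entered next on its own, the state would be a multiple of the corner $123$ with extra regret for strategy 2. The loop $3,4,1$ would then repeat forever. As the cycle contains $12$, that phase comes next. It cannot end at the corner $124$, so the cycle is $3,4,1,12$.

After renaming, the cycle is one of
$$\text{I: }1,12,3,4;\qquad\text{II: }1,12,23,4;\qquad\text{III: }1,12,23,34.$$
In type I the first phase may be absent. In type II we have $a_{34}<0$. Start the period at the corner $123$, so that the mean of $\eta$ is $-te_4$ with $t\ge0$.

In type III, let $X$ be the time average of the first two phases, and let $Y,Z$ be the other two. With centre 3 we have $h_1(X)=0\le h_2(X)$ and $\bar h\le0$. This contradicts Lemma 4(b).

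In types I and II, give strategy 4 the bonus $t$. The time average $q$ of the phases is then the equilibrium of the new game. The mean of $\eta$ becomes $-tq_4\mathbf 1$, and $a_{34}$ does not increase. So $q$ is critical, contradicting Lemma 5. ■

### Stability with five or more strategies

Call a matrix $R$ *robustly $D$-stable* if, for all $R'$ near $R$ and all positive diagonal $D$, the eigenvalues of $DR'$ have positive real part. Let $R$ have order $n-1$, let $G=\operatorname{diag}(g_1,\dots,g_{n-1})$ be positive, and consider the game with
$$(Ax)_j-(Ax)_n=g_jf_j(\xi),\qquad f(\xi)=r-R\xi,\qquad\xi_j=g_jx_j\quad(j<n).\tag{9}$$

LEMMA 7. *If $R$ is robustly $D$-stable and the ratios $g_{j+1}/g_j$ are small enough, then the game (9) and all nearby games satisfy the condition of Lemma 1.*

*Proof.* Let $L$ have positive weights, and let $L_0$ be $L$ with its last row and column deleted. In the first $n-1$ coordinates, $LA$ is $-L_0GRG$.

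Gaussian elimination preserves diagonal dominance. So $L_0=T^TDT$, where $D$ is positive diagonal and $T$ is unit upper triangular with $|T_{jk}|\le1$. The matrix $T'=G^{-1}TG$ tends to $I$ as the ratios tend to zero, uniformly in $L$. Finally, $L_0GRG$ is similar to $(GDG)(T'RT'^T)$, whose eigenvalues have positive real part. The argument is uniform over a neighbourhood of $R$, and zero weights follow by continuity. ■

For example, let $R$ be triangular with unit diagonal and one large off-diagonal entry. This gives open sets of indefinite, universally stable games for each $n\ge3$. So Proposition 1 reaches beyond negative definite games.

PROPOSITION 2. *For each $n\ge5$ there is a nonempty open set of universally stable games whose unique equilibrium $q$ is fully mixed but unstable under the $BR$ dynamic. In these games the $BR$ dynamic has an asymptotically stable cycle, which attracts states arbitrarily close to $q$.*

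*Proof.* For small $\epsilon>0$ put
$$R=\begin{pmatrix}\epsilon&0&1&\frac14\\0&\epsilon&\frac14&1\\-1&-\frac12&\epsilon&0\\-\frac12&-1&0&\epsilon\end{pmatrix}\oplus I_{n-5},\qquad r=(1,1,-1,-1,1,\dots,1).$$
The solution of $f(\xi)=0$ is positive. If one of the first four indices is deleted, the remaining matrix $R_T$ has a positive diagonal $\Lambda$ such that $\Lambda R_T$ is positive definite. Indeed, $\Lambda$ can be chosen to make the off-diagonal part skew.

*Universal stability.* We claim that no principal submatrix of $R+\mathrm iD$ is singular, for any diagonal $D\ge0$. By the last observation, only the $4\times4$ block needs checking. With $z_j=\epsilon+\mathrm iD_j$, its determinant is $P+\Sigma+\frac{45}{64}$, where
$$P=z_1z_2z_3z_4,\qquad\Sigma=z_1z_3+z_2z_4+\tfrac18(z_1z_4+z_2z_3).$$
Suppose that it vanishes. Then not all $z_j$ are real, so $\operatorname{Im}P=-\operatorname{Im}\Sigma\ne0$. Dividing the equation by $P$ and taking imaginary parts gives
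$$\operatorname{Im}\Sigma\cdot\operatorname{Im}(-\Sigma/P)=\tfrac{45}{64}\sin^2(\arg P).$$
Let $\phi,\psi\in[0,\pi)$ be the arguments of $z_1z_3$ and $z_2z_4$. The quotient $\Sigma/P$ is obtained from $\Sigma$ by replacing each product by its reciprocal. By Cauchy–Schwarz, the left side is at least $(\sin\phi+\sin\psi)^2\ge\sin^2(\arg P)$. This contradiction proves the claim.

It follows that $\det(R+\mathrm iD)/\prod(1+D_j)$ extends to a continuous, nowhere zero function on the compact set $[0,\infty]^{n-1}$. This remains true for all $R'$ near $R$. So $DR'$ never has an eigenvalue on the imaginary axis. The eigenvalues of $R$ itself have real part $\epsilon$ or 1, and hence $R$ is robustly $D$-stable.

Choose $G$ as in Lemma 7, with all $g_j$ large. Then (9) and all nearby games have a fully mixed equilibrium and are universally stable. We keep the generic ones, in which the equilibrium is unique by Lemma 2.

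*Strategy $n$ becomes a best reply.* All principal minors of $R$ are positive, so $\max_j\xi_j(R\xi)_j\ge c|\xi|^2$ for some $c>0$. At a restricted equilibrium that does not use $n$, the vector $\xi$ is large. Some strategy in its support therefore has $f_j<0$, which means that $n$ invades. Hence $w_n$ decreases at a rate bounded away from zero while it is positive.

Once $w_n=0$, the scaled regrets $\omega_j=w_j/g_j$ obey $d\omega/ds=-f(\xi)$. Here $\xi$ ranges over the finitely many nonnegative points with $\xi_jf_j(\xi)=0$ for all $j$.

*The cycle.* At $\epsilon=0$ there are the following four phases. In each, all strategies after the fourth are also used.

| $(\xi_1,\xi_2,\xi_3,\xi_4)$ | Invading strategy | Declining strategy |
|---|---|---|
| $(1,0,1,0)$ | $f_2=3/4$ | $f_4=-1/2$ |
| $(0,2,4,0)$ | $f_4=1$ | $f_1=-3$ |
| $(0,1,0,1)$ | $f_1=3/4$ | $f_3=-1/2$ |
| $(2,0,0,4)$ | $f_3=1$ | $f_2=-3$ |

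Start with only $\omega_2$ positive and follow these phases in order. The solution returns to the same ray, multiplied by $\frac23\cdot3\cdot\frac23\cdot3=4$. For small $\epsilon$, and for nearby games, the cycle persists with a factor $\rho>1$.

One turn maps $(\omega_2,s)$ to $(\rho\omega_2,s+\beta\omega_2)$ for a constant $\beta>0$. So, from any positive value however small, $\omega_2/s$ converges monotonically to $(\rho-1)/\beta$ at successive returns. The corresponding $BR$ paths start arbitrarily close to $q$ and converge to a closed orbit.

*Attraction.* Let $\xi^*$ be one of the four phases, and let $T$ omit its invading strategy. Put $V=\sum_{j\in T}\Lambda_j\xi_j^*\omega_j$. While $w_n=0$ and the invader is unused,
$$\frac{dV}{ds}=-(\xi^*-\xi)\cdot\Lambda R_T(\xi^*-\xi)+\xi\cdot\Lambda f(\xi^*).$$
The last term is nonpositive. Hence $V$ decreases at a rate bounded away from zero unless $\xi=\xi^*$, and $\xi=\xi^*$ requires $V=0$.

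Every point of the cycle lies in the closure of a phase whose invader has positive regret there. A solution starting within $\delta$ of such a point has $w_n=V=0$ after time $O(\delta)$. It then uses $\xi^*$ until the invader enters, at which moment it lies exactly on a slightly rescaled copy of the cycle. By compactness this holds uniformly along the cycle. Together with the return map above, it proves asymptotic stability. ■

In these games $q$ is also linearly stable under the replicator dynamic, whose Jacobian is $J(q)A$. Attractors persist under small perturbations of a differential inclusion (Benaïm, Hofbauer and Sorin, 2012). So, for every shock distribution and small $\gamma$, the dynamic (3) has an attractor near the cycle as well as a stable rest point.

### Instability

One necessary condition for $BR$ stability holds in every dimension. It parallels the trace condition for permanence (Hofbauer and Sigmund, 1998, Chapter 13).

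PROPOSITION 3. *If $q$ is Lyapunov stable under the $BR$ dynamic in a generic game, then $q$ is the unique equilibrium and $\operatorname{tr}J(q)A<0$. Consequently, in a generic, universally unstable game with $n\le3$, the equilibrium $q$ is unstable under the $BR$ dynamic.*

*Proof.* By stability, the only $BR$ path from $q$ is constant. Any other equilibrium would give a path from $q$ straight towards it, so $q$ is unique.

For this proof, normalize the columns of $A$ to have zero sum, so that $Aq=0$. Let $C$ be logit choice, and consider the flow $\dot y=AC(y)$ on $E$. For initial points in the unit ball, every limit of $y(\lambda t)/\lambda$ as $\lambda\to\infty$ gives a solution of (2) from $w=0$, and so vanishes. Thus $y(t)=o(t)$ uniformly on the ball, and the time average of $C(y)$ tends uniformly to $q$.

The divergence of the flow is
$$\sum_ia_{ii}C_i(y)-\frac d{dt}\log\sum_ie^{y_i}.$$
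By Liouville's formula, the image of the ball at time $t$ has volume $\exp[t\operatorname{tr}J(q)A+o(t)]$. It lies in a ball of radius $o(t)$. The trace is therefore nonpositive, and by genericity it is negative.

A unique regular equilibrium has index $+1$ (Hofbauer and Sigmund, 1998, Chapter 13), which means that $\Delta_{\{1,\dots,n\}}>0$. For $n\le3$, the signs of the trace and determinant imply that all eigenvalues of $J(q)A$ have negative real part. The logit rest point near $q$ is then stable for small $\gamma$. ■

With four strategies the conclusion fails. Consider
$$A=\begin{pmatrix}0&0&-4&5\\5&0&0&-4\\-4&5&0&0\\0&-4&5&0\end{pmatrix},\qquad q=\Big(\frac14,\frac14,\frac14,\frac14\Big).\tag{10}$$

PROPOSITION 4. *The game (10) and all nearby games are universally unstable. Yet their equilibrium is Lyapunov stable under the $BR$ dynamic, and every $BR$ path reaches it in finite time.*

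*Proof.* For convergence we use Hofbauer's (1995) argument for monocyclic games. A boundary restricted equilibrium $b$ uses some strategy $i$ but not $i-1$, with indices modulo 4. So $b\cdot Ab=(Ab)_i\le0$, whereas $q\cdot Ab=\frac14$. By (2), $q\cdot w$ decreases at rate at least $\frac14$ while $w\ne0$. By compactness, a positive rate persists in nearby games. This gives stability, finite time convergence and uniqueness of the equilibrium.

Now let $L$ have positive weights, and write $\lambda^3+c_1\lambda^2+c_2\lambda+c_3$ for the characteristic polynomial of $LA$. Let $W=\ell_{12}+\ell_{23}+\ell_{34}+\ell_{14}$ and $U=\ell_{13}+\ell_{24}$. Then
$$c_1=\sum\ell_{ij}B_{ij}=5W-8U.$$
By the Cauchy–Binet formula, $c_2$ is a sum over pairs of edges. Each term is the product of the two weights and the determinant of $B$ on the two vectors $e_i-e_j$. This determinant is $-31$ for edges that share a vertex, $-144$ for $\{12,34\}$ and $\{23,14\}$, and $164$ for $\{13,24\}$. Hence
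$$c_2\le164\,\ell_{13}\ell_{24}-31UW\le U(41U-31W).$$
If $c_1\ge0$, then $W\ge8U/5$ and so $c_2<0$. One coefficient is always negative, and therefore $LA$ has an eigenvalue with positive real part. The numerical inequalities are strict, so the same argument applies to all nearby games.

Finally, fix a shock distribution. As $\gamma\to0$, all rest points $x^\gamma$ of (3) tend to the unique equilibrium $q$. Since $C$ is a diffeomorphism, $C'(Ax^\gamma/\gamma)$ tends to $L=C'(C^{-1}(q))$, which has positive weights. The Jacobian at $x^\gamma$ thus has an eigenvalue with positive real part for small $\gamma$. ■

## 5. CONCLUSION

Hopkins (1999) found that smooth and exact best responses agree in definite games. For random utility noise, unanimous stability continues to predict the $BR$ dynamic in generic games with up to four strategies, and there the local test gives a global conclusion. Unanimous instability is reliable up to three strategies. One further strategy breaks each implication on an open set of games, and no choice of shock distribution repairs it.

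The distinction carries over to learning in discrete time. In the games of Propositions 1 and 4, one-population fictitious play converges from every initial belief (Benaïm, Hofbauer and Sorin, 2005). In (10), however, take any smooth choice function generated by shocks, and any sufficiently small noise level. By Pemantle (1990), stochastic fictitious play then converges to any given rest point with probability zero.

Three questions remain. We have not treated the null set of games excluded from Propositions 1 and 3. We have not extended Proposition 4 to $n\ge5$. Nor do we know whether, with four strategies, universal stability makes the smoothed dynamics (3) themselves globally convergent.
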